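# Expert Voting with Rank Queries: Competing with the Best Strategy on Every Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ experts rank a set of candidates, that their average Footrule distance from a ground truth is at most a known $t$, and that a query reveals the true rank of one candidate. Suppose also that, on the given profile, some adaptive randomized strategy finds one of the true top $r$ candidates with $k$ queries. We give a polynomial-time, non-adaptive algorithm that does the same with $O(m(k^2+r))$ queries. With $O(m(k+r))$ queries it finds one of the top $2r+O(\log^4(k+2))$. Neither bound depends on $t$ or on the number of candidates.

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the first bound is optimal up to a constant factor among polynomial-time algorithms, when $m\ge3$ and $m,r$ are polynomially bounded in $k$. So is the second when, in addition, $r\ge\log^4k$. Under that assumption, finding the true winner efficiently from three votes costs exactly a squaring of the optimal number of queries in the worst case.

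## 1 Introduction and related work

A panel of experts is often asked to vote on a question that has a right answer, such as which of several designs will perform best. Procaccia, Shah and Zick [PSZ15] modelled this without a noise distribution: all that is known is a bound on the average distance from the votes to the true ranking. For the Footrule distance and a bound $t$, Jaffer, Mohanty and Wang [JMW17] showed how to pick a candidate of expected true rank $O(\sqrt t)$, which is optimal in the worst case.

They also raised two further questions. Some profiles are much more informative than $t$ suggests, so they asked for upper and lower bounds that match on every profile. They also proposed, without analysing it, a model in which the algorithm may look up the true ranks of a few candidates. We take the two questions together: how well can an efficient algorithm compete with the best query strategy for the profile at hand?

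Formally, a ranking is a bijection from the $n$ candidates to $[n]$, with $1$ the best rank. The Footrule distance is $d(\sigma,\pi)=\sum_c|\sigma(c)-\pi(c)|$. An *instance* consists of votes $\sigma_1,\dots,\sigma_m$ and a rational $t$. A ranking $\pi$ is *feasible* if $\frac1m\sum_v d(\sigma_v,\pi)\le t$. The ground truth is an unknown feasible ranking, and a query returns the true rank of a chosen candidate.

An algorithm *reaches $r$ with $k$ queries* on an instance if, for every feasible ground truth, with probability at least $2/3$ it makes at most $k$ queries and outputs a candidate of true rank at most $r$. The instance is *$(k,r)$-solvable* if some algorithm does this. That algorithm may be adaptive, computationally unbounded and designed for this one instance.

Our results for $(k,r)$-solvable instances are as follows.

| Rank to be reached | Our queries (Theorem 3.4) | Needed in polynomial time (Theorem 3.6) |
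|---|---|---|
| $r$ | $O(m(k^2+r))$ | $\Omega(m(k^2+r))$ |
| $2r+O(\log^4(k+2))$ | $O(m(k+r))$ | $\Omega(m(k+r))$ if $r\ge\log^4k$ |

The middle column holds unconditionally on every such instance, and the queries are non-adaptive. The right column is a worst-case statement over such instances. It assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and holds for infinitely many $k$ and all $m\ge3$ and $r$ bounded by a fixed polynomial in $k$.

Among related works, [BKP17] minimizes the average error over feasible rankings, without queries. Our benchmark is the instance optimality of [FLN03]. Competitive querying is studied in [SY26] for eliciting the votes themselves, and [Oet26] combines noisy and exact oracles for cardinal values. Footrule consensus is an assignment problem [DKNS01], so our hardness result cannot come from the difficulty of finding a consensus, as it could for Kemeny's rule [Mad26]. Arbitrary assignment costs are realized by Footrule profiles in [FTA26], using a number of voters that grows with the instance. We need an encoding that works with three voters.

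Several of our tools are borrowed. Hidden paths, and sampling before following a path, come from local search [Ald83, Aar06]; see also [GK11]. Our formula gadget adapts that of [EIS76]. Extracting circuits from a procedure that singles out one formula in a list follows [Ko83, FS11].

## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

For a candidate $c$, put
$$a(c)=\min_v\sigma_v(c),\qquad f_c(x)=\sum_{v=1}^m\max\{x-\sigma_v(c),0\}.$$
The differences $\pi(c)-\sigma_v(c)$ sum to zero over $c$, so their positive parts make up half of $d(\sigma_v,\pi)$. Hence $\pi$ is feasible exactly when
$$\sum_c f_c(\pi(c))\le mt/2.\tag{1}$$
The function $f_c$ is nondecreasing and vanishes on $[1,a(c)]$. This gives the following.

**Lemma 2.1.** *If $\pi$ is feasible and a ranking $\pi'$ satisfies $\pi'(c)\le\max\{\pi(c),a(c)\}$ for all $c$, then $\pi'$ is feasible.*

So if the top of a feasible ranking consists of candidates whom every voter ranks low, those candidates can be demoted at no cost, and many others could replace them. This is the obstruction that we will use.

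For positive integers $h$ and $K$, call a feasible ranking $\pi$ *$(h,K)$-deep* if
$$a(c)>h+\pi(c)K\qquad\text{whenever }\pi(c)\le h.$$
If such a ranking exists, then $n>h+hK$. By (1), its existence can be tested by solving one assignment problem.

### 2.2 The algorithm and its analysis

Let $B_i=\{c:a(c)\le h+iK\}$. Each position holds one candidate per vote, so
$$|B_1|\le m(h+K),\qquad |B_i\setminus B_1|\le m(i-1)K.$$
Let $\mathcal P$ be the polytope of doubly stochastic matrices $X$, indexed by candidates and positions, that satisfy
$$\sum_{c,x}X_{cx}f_c(x)\le mt/2,\qquad X_{cx}=0\ \text{ for } c\in B_1,\ x\le h.$$
Write $X_c=\sum_{x\le h}X_{cx}$ for the mass that $c$ has in the top $h$ positions.

**Algorithm 1.** The parameters are positive integers $h$, $K$ and $\lambda$.

1. If $\mathcal P\neq\emptyset$, find a distribution $p$ on the candidates that maximizes $\min_{X\in\mathcal P}\sum_cp_cX_c$, and draw $\lambda mK$ independent samples from it.
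2. Query these samples and all of $B_1$.
3. Output the queried candidate of best true rank.

By duality, step 1 is a linear program of polynomial size.

**Theorem 2.2.** *Algorithm 1 makes at most $m(h+(\lambda+1)K)$ queries. If the instance has no $(h,K)$-deep ranking, its output has true rank at most $h$ with probability at least $1-e^{-\lambda}$.*

*Proof.* The query bound is immediate. If the true top $h$ meets $B_1$, the algorithm succeeds. Otherwise the permutation matrix of the ground truth lies in $\mathcal P$. It then suffices to show that the optimum in step 1 exceeds $1/(mK)$, since each sample hits the true top $h$ with at least that probability.

Suppose that it does not. By the minimax theorem, some $X\in\mathcal P$ has $X_c\le1/(mK)$ for every $c$. Thus
$$\sum_{c\in B_i}X_c\le i-1\qquad\text{for all } i\ge1.$$

Redistribute the mass within the first $h$ columns, preserving every $X_c$. Take the candidates in increasing order of $a(c)$, and fill column $1$, then column $2$, and so on. Every candidate with $X_c>0$ has $a(c)>h$, so $f_c$ vanishes on these columns and the cost is unchanged. By the displayed inequality, column $i\le h$ now contains no mass from $B_i$.

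The new matrix is a convex combination of permutation matrices, by the Birkhoff–von Neumann theorem. One of them has cost at most $mt/2$. It is an $(h,K)$-deep ranking, a contradiction. □

For an extra logarithmic factor, one can dispense with $t$ and the parameters by using the harmonic lottery of [BCH+15]. Let $H_n=\sum_{x\le n}1/x$.

**Proposition 2.3.** *Choose a uniform voter, and take that voter's $x$th candidate with probability $1/(xH_n)$. If there is no $(h,K)$-deep ranking, this candidate is in the true top $h$ with probability at least $1/(m(h+K)H_n)$.*

*Proof.* For some $i$, at least $i$ of the true top $h$ lie in $B_i$. Otherwise, sorting the true top $h$ by $a(c)$ would give a deep ranking, by Lemma 2.1. Each of these $i$ candidates is chosen with probability at least $1/(m(h+iK)H_n)$. □

## 3 Lower bounds and Tightness

### 3.1 Lower bounds for every profile

We now show that a deep ranking defeats every algorithm with few queries. In each proof we construct a random feasible ground truth, so we may fix the algorithm's coins. We cut off or pad the algorithm to exactly $k$ queries, and count its output as query $k+1$.

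**Theorem 3.1.** *Let $K=2(k+1)^2$. An instance with an $(r,K)$-deep ranking is not $(k,r)$-solvable.*

*Proof.* Let $\pi$ be the deep ranking. For each $i\le r$, split the positions $(r+(i-1)K,\ r+iK]$ into $k+1$ consecutive *layers* of size $2(k+1)$. Number them so that layer $1$ has the largest positions. In each layer, independently mark the candidate at a uniform position of $\pi$.

For each $i$, move the candidate at rank $i$ to the marked position in layer $1$. Move the marked candidate of layer $\ell\le k$ to the marked position in layer $\ell+1$, and that of layer $k+1$ to rank $i$. By Lemma 2.1 the result is feasible, and we take it as the ground truth. Its top $r$ are the marked candidates of the last layers.

Consider a fictitious run in which query $j$ is answered according to $\pi$ if the candidate lies in a layer numbered at least $j$, and truthfully otherwise. The answer to query $j$ depends only on the marks in layers $1,\dots,j$. Query $j$ itself therefore depends only on the marks in layers $1,\dots,j-1$. So it is a marked candidate of a layer numbered at least $j$ with probability at most $1/(2(k+1))$.

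With probability at least $1/2$ this happens for no $j\le k+1$. The real run then equals the fictitious one, and its output is not in the top $r$. □

If the depth extends somewhat beyond rank $r$, the additional top positions can be used for decoys. Then $K=O(k)$ is enough. We need a fact about drawing without replacement.

**Lemma 3.2.** *Let $D\ge1$ be an integer and $s=4D^3$. A shuffled deck has $2s$ cards, of which $s$ are winning. Cards are drawn one at a time, and each decision to draw depends only on the cards seen and on independent randomness. If $\tau$ cards are drawn, the expected number of winning cards among them is at most $(\frac12+\frac4D)\mathbf E[\tau]$.*

*Proof.* Let $Y_j$ be the number of winning cards among the first $j$, minus $j/2$. Let $E$ be the event that $\max_j|Y_j|>s/D$. Hoeffding's inequality for sampling without replacement [Hoe63] gives $\Pr[|Y_j|>y]\le2e^{-2y^2/s}$ for $j\le s$. The same holds for $j>s$, by considering the remaining cards. Hence $\Pr[E]\le4se^{-8D}$.

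Given the past, $Y_{j+1}-Y_j$ has mean $-Y_j/(2s-j)$. Therefore
$$\mathbf E[Y_\tau]=\mathbf E\Big[\sum_{j<\min(\tau,s)}\frac{-Y_j}{2s-j}+(Y_\tau-Y_s)\mathbf 1_{\tau>s}\Big].$$
Outside $E$, the bracket is at most $3\tau/D$. It is always at most $s$, and it vanishes when $\tau=0$. The event $\tau\ge1$ is independent of the deck, so
$$\mathbf E[Y_\tau]\le\Big(\frac3D+4s^2e^{-8D}\Big)\mathbf E[\tau]\le\frac4D\,\mathbf E[\tau].\qquad\square$$

**Theorem 3.3.** *Put*
$$D=\lceil\log_2(6000(k+1))\rceil,\quad K=2^D,\quad s=4D^3,\quad b=\lceil r/s\rceil,\quad h=(2b+D)s.$$
*An instance with an $(h,K)$-deep ranking is not $(k,r)$-solvable.*

*Proof.* Let $\pi$ be the deep ranking. Split the positions $(h,\ h+bsK]$ into consecutive *cells* of size $s$, numbered $1,\dots,bK$ in increasing order. Call their occupants under $\pi$ the *players*.

Hold a random tournament with $D$ rounds. Heat $j$ of round $\ell$ consists of the $2s$ surviving players from cells $(j-1)2^\ell+1,\dots,j2^\ell$. A uniformly random half of them advance. At the end there are $bs\ge r$ champions.

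Reassign the ranks $1,\dots,h+bsK$ as follows, using independent uniform bijections in the first three items.

- The champions from heat $j$ of round $D$ get the ranks $((j-1)s,\ js]$.
- The losers of heat $1$ of round $\ell$ get the ranks $(2bs+(\ell-1)s,\ 2bs+\ell s]$.
- For $j\ge2$, the losers of heat $j$ of round $\ell$ get the ranks in cell $(2j-3)2^{\ell-1}$.
- The first $bs$ candidates of $\pi$ get the ranks $(bs,\ 2bs]$, in a fixed order.
- The other $(b+D)s$ candidates in the top $h$ of $\pi$ get the unused cells, in a fixed order.

The cells in the third item are distinct, and there are $\sum_{\ell=1}^D(bK2^{-\ell}-1)=bK-b-D$ of them. So this defines a ranking.

Every player's rank improves, because cell $(2j-3)2^{\ell-1}$ precedes all the cells of its heat. The candidates in the fourth item have $a(c)>h$, and those in the fifth have $a(c)>h+bsK$. By Lemma 2.1 the ranking is feasible, and we take it as the ground truth. To succeed, the algorithm must output a champion.

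We can generate the tournament as the queries arrive. Give each heat a shuffled deck of $s$ winning and $s$ losing cards. The losing cards carry the ranks assigned above, and in round $D$ so do the winning cards. A newly queried player draws from the decks of its successive heats until it receives a rank. Unqueried players draw at the end, in a fixed order. Each complete outcome corresponds to exactly one arrangement of the decks, so this procedure has the right distribution.

Let $Q_\ell$ count the cards drawn in round $\ell$ during the $k+1$ queries, and let $Q_{D+1}$ count the champions queried. Applying Lemma 3.2 to each deck gives $\mathbf E[Q_{\ell+1}]\le(\frac12+\frac4D)\mathbf E[Q_\ell]$. The success probability is therefore at most
$$\mathbf E[Q_{D+1}]\le(k+1)\,2^{-D}e^8<\tfrac12.\qquad\square$$

Combining these bounds with Section 2 gives our first main result.

**Theorem 3.4.** *Let $k\ge0$ and $r\ge1$. With parameters depending only on $k$ and $r$, Algorithm 1 achieves either of the following on every $(k,r)$-solvable instance with $m$ voters, non-adaptively and in polynomial time.*

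1. *It reaches $r$ with $O(m(k^2+r))$ queries.*
2. *It reaches $2r+O(\log^4(k+2))$ with $O(m(k+r))$ queries.*

*Proof.* We may assume $k,r\le n$. Take $\lambda=2$. For part 1, take $h=r$ and $K=2(k+1)^2$. For part 2, take $h$ and $K$ from Theorem 3.3, so that $K=O(k+1)$ and $h\le2r+(D+2)s$. By Theorems 3.1 and 3.3 there is no $(h,K)$-deep ranking, so Theorem 2.2 applies. □

By Proposition 2.3, sampling from the harmonic lottery attains both guarantees with $O(\log n)$ times as many queries. The lottery does not depend on $t$, $k$ or $r$. We also obtain a bound on the expected rank, which is the objective in [JMW17].

**Corollary 3.5.** *Suppose that some $k$-query algorithm has expected rank at most $\rho$ for every feasible ground truth of an instance. Given $k$ and $\rho$, Algorithm 1 achieves expected rank at most $6\rho+O(\log^4(k+2))$ with $O(m(\rho+(k+1)\log n))$ queries.*

*Proof.* By Markov's inequality, the instance is $(k,\lfloor3\rho\rfloor)$-solvable. Use the parameters of part 2 above, but with $\lambda=\lceil\ln n\rceil$. Failures then add at most $1$ to the expected rank. □

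### 3.2 Tightness for efficient algorithms

Our second main result shows that the factor $m$, the square and the additive $r$ are all necessary.

**Theorem 3.6.** *There is an absolute constant $c_0>0$ with the following property. Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix a constant $\eta\ge1$ and a randomized polynomial-time algorithm $A$, which may be adaptive and may be told the parameters below. For infinitely many $k$, the following hold for all integers $3\le m\le k^\eta$, $1\le r\le k^\eta$ and $1\le\gamma\le\sqrt k$.*

1. *On some $(k,r)$-solvable instance with $m$ voters, $A$ does not reach $r$ with $c_0m(k^2+r)$ queries.*
2. *On some $(k,r)$-solvable instance with $m$ voters, $A$ does not reach $\gamma r$ with $c_0m(k/\gamma+r)$ queries.*

The idea is to attach a small set of candidates to each formula in a long list. Querying such a set is guaranteed to be informative only if its formula is unsatisfiable. A strategy tailored to the instance knows which set to query, but an efficient algorithm cannot tell. We first show how to encode matching constraints with as few as three votes.

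A *board* consists of the following data:

- integers $1\le h\le z$;
- a simple bipartite graph between *groups* $U$ and *slots* $V$, with $|U|=|V|+h$;
- *contenders*, attached to distinct groups, each with a value $a(c)\in[z]$, where no value is used more than $m-2$ times.

The *members* of a group $u$ are its edges and its contender, if it has one. Let $|u|$ be their number. A *selection* picks one member of each group so that every slot lies on exactly one selected edge. It therefore picks exactly $h$ contenders. We require that some selection picks contenders $c_1,\dots,c_h$ with $a(c_j)\ge j$.

**Lemma 3.7.** *From a board and $m\ge3$, one can construct an instance with $m$ voters of the following form, in time polynomial in $m$, $z$ and the size of the board.*

*Each slot $v$ has a position $p_v>z$, and each group $u$ has $|u|-1$ positions greater than $z$, called its homes. These positions are distinct. Together with $1,\dots,h$, they are called open. The candidates are the members and one dummy $d_p$ for each position $p$ that is not open. A ranking is feasible if and only if:*

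1. *each dummy $d_p$ has rank $p$ if $p>z$, and rank at most $p$ if $p\le z$;*
2. *each edge $uv$ is at $p_v$ or at a home of $u$;*
3. *each contender $c$ has rank at most $a(c)$ or is at a home of its group.*

*Proof.* We construct votes and a function $g$ such that the minimizers of $f_c-g$ enforce these conditions.

*Layout.* Number the slots and the groups from $1$, and let $Q=z+|V|$.

Give each slot $v$ an interval $S_v$ of $\deg(v)+1$ positions, the last of which is $p_v$. The interval $S_1$ starts at $z+2$, and each later one starts two positions after its predecessor ends.

Give each group $u$ an interval $T_u$, consisting of its homes followed by $(m-2)|u|$ further positions. Each $T_{u+1}$ starts $2Q$ positions after $T_u$ ends.

Let $\Lambda$ be a polynomially bounded integer that exceeds $z$, the end of the last $S_v$, the total span of the $T_u$, and $m\sum_u|u|$. Let $M$ be a sufficiently large constant multiple of $\Lambda$. Set $g(1)=0$, and define the increments of $g$ as follows.

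| $x\in$ | $[1,z)$ | $[z,2M)$ | $[2M,5M)$ | $[5M,n)$ |
|---|---|---|---|---|
| $g(x+1)-g(x)$ | $0$ | $1/2$ | $3/2$ | $5/2$ |

There are two exceptions. The increment is $1$ when $x$ and $x+1$ lie in the same $S_v$, and it is $2$ when they lie in the same $T_u$. Start $T_1$ at whichever of $8M$ and $8M+1$ has an integer value of $g$. Let $n$ be the end of the last $T_u$.

Up to errors of $O(\Lambda)$, we have $n=8M$, $g(2M)=M$, $g(5M)=5.5M$ and $g(8M)=13M$. We also have, exactly,
$$x-g(x)=z+v\ \text{ on }S_v,\qquad 2x-g(x)=\beta_u\ \text{ on }T_u,$$
where $\beta_u=\beta_1-(u-1)Q$ is an integer equal to $3M+O(\Lambda)$.

*Votes.* We give each candidate a multiset of $m$ positions, called its *entries*. A member of group $u$ receives the following entries.

- Its first entry $a$ is $a(c)$ if it is a contender $c$. If it is an edge $uv$, then $a$ is a position of $S_v\setminus\{p_v\}$ used by no other member.
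- Its second entry is $b=\beta_u-(a-g(a))$.
- Its other $m-2$ entries are distinct positions of $T_u$ after the homes, used by no other member.

The numbers $a-g(a)$ lie in $[Q]$ and are distinct within each group. So all second entries are distinct, and each is $3M+O(\Lambda)$.

Each dummy $d_p$ starts with $m$ entries at $p$. There are as many members as open positions. Hence the number of excess entries at dummy positions equals the total shortfall below $m$ at open positions. Pair these off. For a pair with an excess at $p$ and a shortfall at $o$, do the following.

- Move one entry of $d_p$ to a fresh position $y\in(5M-\Lambda,5M]$.
- If $o$ is not a home, move one entry of $d_y$ to $o$.
- If $o$ is a home, move one entry of $d_y$ to a fresh position $y'\in(\Lambda,2\Lambda]$, and move one entry of $d_{y'}$ to $o$.

Every dummy keeps at least two entries at its own position, and every position now holds exactly $m$ entries. By König's theorem, this $m$-regular bipartite multigraph splits into $m$ perfect matchings. These are the votes.

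*Costs of members.* Put $\psi_c=f_c-g$. Note that $f_c(x+1)-f_c(x)$ is the number of entries of $c$ that are at most $x$.

Take a member of $u$ with first two entries $a$ and $b$. On $[1,2M]$, the minimum of $\psi_c$ is $-g(a)$. It is attained exactly on $[1,a]$ for a contender, and exactly on $[a,p_v]$ for an edge $uv$. On $[2M,5M]$, the minimum is attained at $b$ and exceeds $-g(a)$ by $M/2+O(\Lambda)>0$.

From $5M$ to the start of $T_u$, the function $\psi_c$ is nonincreasing, and its last step is a strict decrease. From there to the third entry it equals $\beta_u-a-b=-g(a)$. After the third entry it strictly increases. Thus the minimizers of $\psi_c$ are the positions allowed by conditions 2 and 3, together with some dummy positions greater than $z$.

*Costs of dummies.* Let $c=d_p$. We first show that $\psi_c(x)>\psi_c(p)$ for $x>p$. There are three cases.

- If no entry exceeds $p$, the increments of $f_c$ after $p$ equal $m>5/2$.
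- If $p\le2\Lambda$, the increments are at least $2$. So $\psi_c$ increases strictly up to $5M$, gaining at least $4.5M-O(\Lambda)$. After that it loses at most $1.5M+O(\Lambda)$.
- Otherwise $p=3M+O(\Lambda)$, and no entry exceeds $5M$. The increments are at least $2$ before $5M$ and equal to $m$ afterwards, so they always exceed those of $g$.

Now consider $x<p$. There are again three cases.

- If no entry is below $p$, then $\psi_c=-g$ on $[1,p]$. This is constant when $p\le z$, and is uniquely minimized at $p$ when $p>z$.
- If $p$ lies in some $T_u$, the only entry below $p$ is some $y>2M$. So $\psi_c$ is nonincreasing up to $y$, and strictly decreasing from $y$ to $p$.
- Otherwise $p\in(5M-\Lambda,5M]$, and exactly one entry is below $p$. Then $\psi_c(x)-\psi_c(p)\ge(g(p)-p)-(g(x)-x)$. This is positive, because $g(x)-x$ is negative on $[1,2M]$, strictly increasing on $[2M,5M]$, and positive at $p$.

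So the minimizers for a dummy are exactly the positions in condition 1.

*The error bound.* Choose $t$ so that $mt/2=\sum_xg(x)+\sum_c\min\psi_c$. By (1), a ranking is feasible exactly when it puts every candidate at a minimizer. Dummy positions greater than $z$ are then occupied by their own dummies, which leaves conditions 1–3. The selection required of a board shows that a feasible ranking exists. □

In a feasible ranking, the members that are not at a home form a selection. We call its $h$ contenders the *entrants*. We next build the boards that we need.

**Gadgets.** A *formula* will mean a 3-CNF with $N$ clauses over the variables $x_1,\dots,x_{3N}$. Its gadget is a directed graph with junction nodes $y_0,\dots,y_{3N}$.

For each literal $\ell\in\{x_j,\neg x_j\}$ there is a *lane*. This is a path from $y_{j-1}$ to $y_j$ with one inner node $(\ell,C)$ for every clause $C$. Each clause $C$ has its own source and sink. For each $\ell\in C$, there is an arc from that source to $(\ell,C)$, and an arc from $(\ell,C)$ to that sink. Finally there is a *bypass* arc from $y_0$ to $y_{3N}$.

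The arcs outside the lanes are called *probes*. A gadget has at most $6N+1$ of them.

**The network.** Fix $m\ge3$ and positive integers $h,w$ with $W=(m-2)w\ge8$. Let $\Phi=(\varphi_1,\dots,\varphi_W)$ be a list of formulas. Take a binary tree with $W$ leaves and depth $\lceil\log_2W\rceil$, directed away from the root. Replace each tree arc by fresh gadgets for $\varphi_1,\dots,\varphi_W$ in series. The root is a source, and every leaf has an *exit*.

A *routing* is a set of arcs and exits in which every source has out-degree $1$, every sink has in-degree $1$, and every other node has equal in-degree and out-degree, at most $1$. An exit counts as an outgoing arc.

Each gadget has equally many clause sources and sinks. So the flow that enters it at $y_0$ equals the flow that leaves it at $y_{3N}$. A routing therefore sends one unit of flow along a single root-to-leaf path of the tree, and uses the exit of that leaf.

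**The instance.** Give each node $x$ a group $x^+$ unless it is a sink, and a slot $x^-$ unless it is a source. Add the edge $x^+y^-$ for each arc $x\to y$, and the edge $x^+x^-$ whenever both ends exist. Each exit becomes a contender in the group of its leaf. Selections now correspond to routings.

Next, replace every edge $uv$ that is not a probe by $W$ paths $u,v_i,u_i,v$, with new slots $v_i$ and new groups $u_i$. A selection uses either the middle edge of such a path or both outer edges. In the second case we call the path *switched*. Selecting $uv$ corresponds to switching exactly one of its $W$ paths.

Take $h$ disjoint copies of the result, and put $z=hw$. Give the contenders of copy $j$ the values in $((j-1)w,\ jw]$, using each value $m-2$ times. A routing exists for any choice of leaf: use the bypasses, and route each clause through its first literal. So this is a board. Let $I(\Phi)$ be the instance given by Lemma 3.7.

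**Lemma 3.8.** *Suppose that $\Phi$ contains an unsatisfiable formula, and let $T=(6N+1)\lceil\log_2W\rceil+1$. Then $I(\Phi)$ is*

1. *$(T,w)$-solvable;*
2. *$(T+3\lceil\sqrt w\rceil,\ h)$-solvable;*
3. *$(12\gamma(T+w),\ r)$-solvable, if $h=\gamma r$ for positive integers $\gamma$ and $r$.*

*Proof.* We claim that the probes used in a gadget of an unsatisfiable formula determine the flow through that gadget. Suppose that two routings agree on its probes, and send flows $1$ and $0$ through it. The difference of their indicator vectors is constant along each lane, and its values on the two lanes of each variable sum to $1$. So for each variable, the first routing uses one lane entirely.

Declare the literal of that lane false. No used probe can meet this lane, since in-degrees and out-degrees are at most $1$. Every clause source therefore sends its arc to a true literal. The formula is then satisfied, which proves the claim.

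A query to an edge reveals whether it is selected. So in any chosen copy we can descend the tree, querying the probes of one gadget per level. This finds the entrant of that copy, and its rank, with $T$ queries. The entrant of copy $1$ has rank at most $w$, which proves part 1.

Call $d_p$ *moved* if its rank is less than $p$. If an entrant or a moved dummy has rank $p>h$, then $d_p$ is moved, and we call $d_p$ its *successor*. Following successors strictly improves the rank, and ends in the top $h$.

For part 2, we may assume $w>h$. Let $\kappa=\lceil\sqrt w\rceil$. Find the entrant of copy $1$, and query $\kappa$ uniform samples from $d_{h+1},\dots,d_w$. Follow successors from the best-ranked candidate among the entrant and the moved samples. If this takes more than $2\kappa$ steps, then the samples missed the $2\kappa$ best-ranked moved dummies in that range. That has probability at most $e^{-2\kappa^2/w}\le e^{-2}$.

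For part 3, note that the successor map is injective and that no entrant is a successor. So the chains from the $h$ entrants are disjoint, and they end at the $h$ distinct top ranks. Together they contain at most $h(w-1)$ dummies. Following the chain of a uniformly random copy thus costs at most $T+w$ queries in expectation, and ends in the top $r$ with probability $1/\gamma$.

Do this $2\gamma$ times independently. By Markov's inequality, the probability of missing the top $r$ or exceeding $12\gamma(T+w)$ queries is at most $e^{-2}+1/6<1/3$. □

**Lemma 3.9.** *Let $A$ be a randomized polynomial-time algorithm. Suppose that for every large $N$ there are polynomially bounded parameters $m,h,w$, and an auxiliary input of polynomial length, such that $A$ reaches $h$ with $q=\lfloor W/4\rfloor-1$ queries on $I(\Phi)$ whenever $\Phi$ contains an unsatisfiable formula. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

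*Proof.* A *context* consists of an index $i\in[W]$ and satisfiable formulas $\varphi_j$ for all $j\ne i$, each with its lexicographically first satisfying assignment. Given a context and any formula $\varphi$, complete the list by setting $\varphi_i=\varphi$.

*A random ground truth.* Choose a uniform leaf in each copy of the network. In the gadgets with index $j\ne i$, route each clause through its first true literal. If the path to the chosen leaf crosses such a gadget, send it along the false lanes. In the gadgets with index $i$, route each clause through its first literal, and use the bypass when needed.

For each used edge that was replaced by $W$ paths, switch a uniformly random one. Give the entrant of copy $j$ rank $j$, and leave every dummy at its own position. Assign the unselected members of each group to its homes uniformly at random. This ranking is feasible.

Call the entrants and the edges of switched paths *exceptional*. Any fixed candidate is exceptional with probability at most $1/W$. All of the top $h$ are exceptional.

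*A simulation.* Run $A$ for at most $q$ queries, and count its output as one more query. If it queries a probe in a gadget with index $i$, stop and *accept*. Answer every other query as though the candidate were not exceptional:

- a dummy $d_p$ has rank $p$;
- a middle edge, or a probe used by the routes above, is at the position of its slot;
- any other member is at a uniformly random home of its group that has not yet been assigned.

Repeated queries receive the same answer. Reject if $A$ finishes without acceptance, exceeds its time or query bound, or exhausts the homes of a group. The simulation takes polynomial time. It is independent of the chosen leaves and switches, because the probes used in gadgets with index $j\neq i$ do not depend on them.

Couple the simulation with the real run, using the same coins and the same random order for handing out homes. The two runs agree until the simulation accepts or an exceptional candidate is queried. Hence
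$$\Pr[A\text{ finds a top-}h\text{ candidate within }q\text{ queries}]\le\Pr[\text{accept}]+\frac{q+1}W.\tag{2}$$
If $\varphi$ is unsatisfiable, the acceptance probability is therefore at least $\frac23-\frac14=\frac5{12}$ in every context.

*Satisfiable formulas.* Let $\nu$ be any distribution on satisfiable formulas. Draw all $W$ formulas independently from $\nu$, and draw $i$ uniformly. Then $\varphi_i$ has law $\nu$ and is independent of its context.

Consider the variant of the simulation that knows all $W$ assignments and answers every probe. It does not depend on $i$, and it queries probes with at most $q+1$ different indices. The original simulation agrees with it until acceptance. So the acceptance probability is at most $(q+1)/W\le1/4$.

This holds for every $\nu$. By the minimax theorem, there is a single distribution on contexts under which every satisfiable formula is accepted with probability at most $1/4$.

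There are $2^{O(N\log N)}$ formulas. By a Chernoff bound and a union bound, we can fix $O(N\log N)$ contexts, together with their random choices, so that a formula is accepted in more than a third of the simulations exactly when it is unsatisfiable. Hard-wiring these and the parameters gives polynomial-size circuits for 3-SAT. □

*Proof of Theorem 3.6.* Let $k=N^3$. All parameters below are polynomial in $N$, so $T=O(N\log N)\le\sqrt k/24$ for large $N$.

For part 1, take $h=r$ and $w=\max\{r,\lfloor k/6\rfloor^2\}$. For part 2, take $h=\gamma r$ and $w=\max\{r,\lfloor k/(24\gamma)\rfloor\}$.

In both cases, $I(\Phi)$ is $(k,r)$-solvable whenever $\Phi$ contains an unsatisfiable formula. If $w=r$, this follows from part 1 of Lemma 3.8. Otherwise it follows from part 2 or part 3, respectively. Since $W\ge mw/3$, the budget $\lfloor W/4\rfloor-1$ is at least the one in the theorem, for a small absolute $c_0$ and large $N$.

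If the theorem failed, then for every large $N$ some choice of $m,r,\gamma$ would violate part 1 or part 2. Lemma 3.9 would then give $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

The construction also limits efficiently computable lower bounds. Take every formula in $\Phi$ equal to $\varphi$. If $\varphi$ is unsatisfiable, the instance is $(k,r)$-solvable. If it is satisfiable, the argument for (2), applied with all assignments known, shows that no algorithm at all reaches $h$ with $\lfloor W/4\rfloor-1$ queries. Unless $\mathrm P=\mathrm{NP}$, these two cases cannot be distinguished in deterministic polynomial time.

## 4 Conclusion and further directions

One condition, testable by an assignment problem, gives both upper and lower bounds on the value of rank queries for every Footrule profile. In the range of Theorem 3.6, and under its assumption, no efficient algorithm has a better competitive guarantee, even if it is adaptive. Matching the best strategy's rank exactly costs a square in the number of queries. Allowing a factor of two and a polylogarithmic additive term in the rank removes the square.

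On the upper bounds side, it would be good to know how far the additive $\log^4(k+2)$ can be reduced, and whether the logarithmic cost of not knowing $t$ can be avoided. Lemma 2.1 uses the form of the Footrule distance, so Kendall tau would need a different argument.

On the lower bounds side, Theorem 3.6 does not cover one or two voters, or values of $m$ and $r$ that are superpolynomial in $k$. Its instances also take $t$ to be the smallest value consistent with the votes. A natural next question is how much the competitive guarantee improves when $t$ is known to exceed that value by a given margin.
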